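\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\hat\widehat
\let\tilde\widetilde
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cE{\mathcal{E}}
\newcommand\ELBO{\mathsf{ELBO}}
\newcommand\sQ{\mathsf{Q}}

\title{On the bootstrap for variational inference without smoothness or concavity: Exact dimension thresholds and the variational EM algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational estimator maximizes a criterion that is itself a maximum over variational parameters. This criterion is usually not concave, and it can have a kink wherever the optimal variational parameter jumps. Chen, Wang and Erosheva proved asymptotic normality and bootstrap consistency with $d$ parameters and $n$ observations when $d^2/n\to0$, assuming three bounded derivatives. We show that $d^2/n\to0$ suffices for asymptotic normality with neither differentiability nor concavity, provided the score is Lipschitz in a weighted mean. A bootstrap with bounded weights is consistent in the same range, and Efron's bootstrap is consistent when $d=o(\sqrt n\,\log\log n/\log n)$. The thresholds for normality and for Efron's bootstrap are both exact under our assumptions. The conclusions extend to the iterates of the variational EM algorithm after $O(\log n)$ steps, from any starting point in a fixed neighborhood of the target.
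\end{abstract}

\section{Introduction}

Variational inference \citep{jordan,blei} fits a latent variable model by maximizing a tractable lower bound on the log-likelihood. The resulting estimator is an M-estimator, and its asymptotic normality in fixed dimension follows from this fact \citep{westling}. \citet{cwe} developed the corresponding bootstrap theory. Their main result, Theorem~3 of that paper, lets the number $d$ of parameters grow. It states that linear contrasts are asymptotically normal, and that Efron's bootstrap is consistent for them, when $d^2/n\to0$.

That theorem requires three bounded derivatives of the criterion \emph{after} the variational parameters have been maximized out. However, the inner problem often has several modes. When the best mode changes, the gradient of the criterion jumps, however smooth the model may be. The kinks produced in this way are convex, so they destroy concavity as well as differentiability.

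Other work in increasing dimension does not close this gap. For smooth criteria, the condition $d^2/n\to0$ goes back to \citet{portnoy}, and bootstrap theory was given by \citet{mammen} and \citet{chatterjee}. Bias correction permits larger $d$ \citep{lin,chang}, but uses higher derivatives. Criteria with kinks are well understood in fixed dimension \citep{pollard}, and \citet{heshao} treat them in increasing dimension. When the score has jumps, their approach bounds the Bahadur remainder by $(d/n)^{3/4}$ up to logarithms, and so needs about $d^3/n\to0$. Conditions of at least this strength appear even for quantile regression, whose criterion is concave \citep{welsh,belloni,pan}. They have been relaxed to $d^{8/3}/n\to0$ by smoothing the estimator \citep{conquer}, and better rates are available for regression on a local basis \citep{cattaneo}. We know of no published result that reaches $d^2/n\to0$ for general criteria that are neither smooth nor concave.

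In this paper we prove such a result. Theorem~\ref{thm:main} allows the smooth criterion of \citet{cwe} to be perturbed by a rough term whose gradient is only Lipschitz in a weighted mean. It assumes no concavity, no regression structure, no entropy condition and no uniqueness of the variational parameters. The admissible dimension for a bootstrap turns out to depend on its largest weight. Theorem~\ref{thm:sharp} shows that this dependence is real: there is a range of $d$ in which the estimator is asymptotically normal and a bootstrap with bounded weights is consistent, while Efron's bootstrap can fail. Theorem~\ref{thm:em} transfers the conclusions from the maximizer to the output of the variational EM algorithm.

The proof replaces the maximizer by a Gibbs distribution and studies how that distribution changes when one or two observations are deleted. Several ingredients are borrowed. Stability of Gibbs distributions underlies the exponential mechanism \citep{mcsherry} and the cavity method \citep{talagrand}. Deleting observations is a standard tool for convex M-estimation \citep{elkaroui,louart}. Our second moment calculation is of the type used by \citet{devroye}, and \citet{csa} used stability to prove stochastic equicontinuity. The latter work needs stability of order $o(n^{-1/2})$ in mean square, which cannot be expected of a score with jumps. Our two main new steps are Lemma~\ref{lem:shape}, which localizes all near-maximizers, and Lemma~\ref{lem:add}, which allows us to work with stability in mean.

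\paragraph{Outline}
Sections~\ref{sec:VI} and~\ref{sec:BT} define the estimator and the bootstrap. Section~\ref{sec:theory} contains the three theorems. Section~\ref{sec:ex} verifies the assumptions in a class of latent variable models, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendix.

\section{Variational Inference}\label{sec:VI}

Let $\mathcal X=\{X_1,\dots,X_n\}$ be an IID sample from $P_0$, and let $X$ be a generic observation. Consider a working model $p(x,z;\theta)$ with latent variable $z$ and parameter $\theta\in\Theta\subset\R^d$, and a variational family $Q(\cdot;\omega)$, $\omega\in\Omega$. All of these may depend on $n$. The evidence lower bound and its profile are
\[
\ELBO(\theta,\omega|x)=\E_{Z\sim Q(\cdot;\omega)}\log\frac{p(x,Z;\theta)}{Q(Z;\omega)},
\qquad
\cE(\theta|x)=\sup_{\omega\in\Omega}\ELBO(\theta,\omega|x).
\]
The target $\theta_0=\theta_{ELBO}$ maximizes $\Psi(\theta)=\E\,\cE(\theta|X)$. A local maximizer will do.

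Write $B(\theta,r)$ for a closed Euclidean ball. For weights $w_i\ge0$, define
\begin{equation}\label{eq:est}
F(\theta)=\sum_{i=1}^n w_i\,\cE(\theta|X_i),\qquad
\hat\theta_w\in\operatorname*{argmax}_{\theta\in B(\theta_0,r_1)}F(\theta),
\end{equation}
where $r_1>0$ is a small constant and ties are broken by a measurable rule depending only on $F$. The variational estimator $\hat\theta$ corresponds to $w_i\equiv1$. The ball selects one labeling of the latent groups. A consistent global maximizer satisfies \eqref{eq:est} with probability tending to one, so our results apply to it.

\subsection{The estimator computed in practice}

The variational EM algorithm alternates the two maximizations:
\begin{equation}\label{eq:em}
\omega_i^{(t)}\in\operatorname*{argmax}_{\omega}\ELBO(\theta^{(t)},\omega|X_i),\qquad
\theta^{(t+1)}\in\operatorname*{argmax}_{\theta\in B(\theta_0,r_1)}\sum_{i=1}^n w_i\,\ELBO(\theta,\omega_i^{(t)}|X_i).
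\end{equation}
When $F$ has convex kinks, the algorithm can have many fixed points close to $\theta_0$. A theorem about the maximizer therefore does not by itself describe the algorithm's output.

\section{Bootstrapping the variational estimator}\label{sec:BT}

A bootstrap replicate is $\hat\theta^*=\hat\theta_W$, where $W=(W_1,\dots,W_n)$ is independent of the data. We consider two schemes. Each comes with a number $K_n$ that bounds $\max_iW_i$ with probability tending to one.
\begin{itemize}
\item \textbf{Efron's bootstrap.} $W$ is multinomial with $n$ trials and equal probabilities, and $K_n=2\log n/\log\log n$.
\item \textbf{Multiplier bootstrap.} The $W_i$ are IID with mean one, variance one and uniformly bounded third moment, and $0\le W_i\le K_n\le\log n$. An example with $K_n=2$ is the \emph{double-or-nothing bootstrap}, in which $W_i$ is uniform on $\{0,2\}$. It amounts to refitting the model on a random subsample of about half the data.
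\end{itemize}

Let $\hat s_{\ell,\gamma}$ be the conditional $\gamma$-quantile of $\hat\theta^*_\ell-\hat\theta_\ell$ given $\mathcal X$. The percentile interval for the $\ell$-th parameter is
\[
C_{n,\alpha,\ell}=\big[\hat\theta_\ell+\hat s_{\ell,\alpha/2},\ \hat\theta_\ell+\hat s_{\ell,1-\alpha/2}\big].
\]
Given a standard error $\hat\sigma_\ell$ and its bootstrap version $\hat\sigma^*_\ell$, the pivotal interval $C^\dagger_{n,\alpha,\ell}$ has endpoints $\hat\theta_\ell\pm\hat\sigma_\ell\hat t$, where $\hat t$ is the conditional $(1-\alpha)$-quantile of $|\hat\theta^*_\ell-\hat\theta_\ell|/\hat\sigma^*_\ell$.

\section{Asymptotic Distribution and Bootstrap Consistency}\label{sec:theory}

We write $\|\cdot\|$ for the Euclidean and operator norms. The constants $c_0,r_0\in(0,1]$ and $L\ge1$ do not depend on $n$, and $B(\theta_0,r_0)\subset\Theta$. On this ball we split the criterion into a smooth part and a rough part,
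\[
\cE(\theta|x)=S(\theta,x)+R(\theta,x).
\]
Both are continuous in $\theta$ and integrable in $x$, and either may be zero. We suppose that $R$ has a jointly measurable generalized gradient $\rho$: for each pair of points $\theta,\theta+h$ in the ball,
\begin{equation}\label{eq:line}
R(\theta+h,X)-R(\theta,X)=\int_0^1h^T\rho(\theta+th,X)\,dt\quad\text{almost surely}.
\end{equation}
The score is $\psi=\nabla S+\rho$. Put
\[
H=-\nabla^2\Psi(\theta_0),\qquad \Sigma=\mathsf{Cov}\,\psi(\theta_0,X),\qquad
\sigma^2(a)=a^TH^{-1}\Sigma H^{-1}a,\qquad D=d+\log n .
\]

\subsection{Increasing Dimension}

\textbf{Assumptions.} The following hold for all $\theta,\theta',\theta''\in B(\theta_0,r_0)$ and all unit vectors $u,v$.
\begin{itemize}
\item[(C1)] $\Psi$ is twice continuously differentiable, $\nabla\Psi(\theta_0)=0$, and $\|\nabla^2\Psi(\theta)+H\|\le L\|\theta-\theta_0\|$. Also $H\succeq c_0I$ and $\Sigma\succeq c_0I$.
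\item[(C2)] For every $x$, the function $S(\cdot,x)$ is three times differentiable, and its third derivatives along unit vectors are bounded by $L$. Also $\E|u^T\nabla S(\theta,X)|^3+\E|u^T\rho(\theta,X)|^3\le L$.
\item[(C3)] The rough part satisfies
\[
\E\left[\big|u^T\{\rho(\theta,X)-\rho(\theta',X)\}\big|\,
\exp\left\{\frac{|v^T\psi(\theta'',X)|+|v^T\rho(\theta'',X)|}{L}\right\}\right]\le L\|\theta-\theta'\| .
\]
\end{itemize}

(C1) concerns the population, where averaging over $X$ typically removes the kinks. (C2) imposes on $S$ the smoothness that \citet{cwe} impose on all of $\cE$. (C3) allows the score to make a jump of order one between $\theta$ and $\theta'$ with probability of order $\|\theta-\theta'\|$. Its exponential factor requires light tails of the score where the rough gradient changes. When $R$ and $\rho$ vanish, (C3) is empty.

\begin{thm}\label{thm:main}
Assume (C1--3), let $r_1$ be a sufficiently small constant, and suppose $d^2/n\to0$. Let $a_n\in\R^d$ be any unit vectors.
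\begin{itemize}
\item[(a)] We have
\begin{equation}\label{eq:bahadur}
a_n^T(\hat\theta-\theta_0)=\frac1n\sum_{i=1}^na_n^TH^{-1}\psi(\theta_0,X_i)+O_P\left(\frac Dn+\frac{D^{1/4}}{n^{3/4}}\right),
\end{equation}
and, with $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:clt}
\sup_t\Big|P\big(\sqrt n\,a_n^T(\hat\theta-\theta_0)\le t\big)-\Phi\big(t/\sigma(a_n)\big)\Big|\to0 .
\end{equation}
\item[(b)] Suppose that $K_nd/\sqrt n\to0$, or that $R$ and $\rho$ vanish. Then, for either scheme of Section~\ref{sec:BT},
\begin{equation}\label{eq:boot}
\sup_t\Big|P\big(\sqrt n\,a_n^T(\hat\theta^*-\hat\theta)\le t\,\big|\,\mathcal X\big)-P\big(\sqrt n\,a_n^T(\hat\theta-\theta_0)\le t\big)\Big|\overset P\to0 .
\end{equation}
Consequently $P(\theta_{0,\ell}\in C_{n,\alpha,\ell})\to1-\alpha$ for every $\ell=\ell_n$. The same holds for $C^\dagger_{n,\alpha,\ell}$ if $\sqrt n\,\hat\sigma_\ell$ and $\sqrt n\,\hat\sigma_\ell^*$ both equal $\sigma(e_\ell)+o_P(1)$, where $e_\ell$ is the $\ell$-th coordinate vector.
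\end{itemize}
\end{thm}

Thus the rough part costs nothing in the dimension for the normal approximation or for the double-or-nothing bootstrap. For Efron's bootstrap, it costs a factor $\log n/\log\log n$.

\begin{remark}[The smooth case]
Taking $R=0$ recovers Theorem~3 of \citet{cwe}, with three points made explicit. We read their third moment condition as uniform over the ball. We localize the estimator, whereas their proof takes its rate of convergence as given. We also assume that $\Sigma$ is nondegenerate, which keeps $\sigma(a_n)$ away from zero. In the smooth case, this last consequence is all that we use of it.
\end{remark}

\subsection{Sharpness of the thresholds}

\begin{thm}\label{thm:sharp}
In each case below there are variational problems that satisfy (C1--3) with absolute constants, have a quadratic $\Psi$ and $H=\Sigma=I$, and behave as stated for $a_n=e_1$ and every fixed $r_1\in(0,1]$.
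\begin{itemize}
\item[(a)] If $d=o(n)$ and $\liminf d/\sqrt n>0$, then \eqref{eq:clt} fails.
\item[(b)] If $d^2/n\to0$ and $\liminf d\log n/(\sqrt n\log\log n)>0$, then \eqref{eq:clt} and \eqref{eq:boot} do not both hold for Efron's bootstrap.
\end{itemize}
\end{thm}

In case (b), with $r_1$ small, Theorem~\ref{thm:main} shows that the estimator is asymptotically normal and that the double-or-nothing bootstrap is consistent. So it is Efron's bootstrap that fails. The construction also works along subsequences. Hence, among sequences with $d^2/n\to0$, Efron's bootstrap is consistent throughout the class (C1--3) if and only if
\[
d=o\left(\frac{\sqrt n\,\log\log n}{\log n}\right).
\]
In the construction, there are exponentially many candidate peaks near the estimator. An observation that is resampled $K$ times can raise one of them by an amount of order $Kd/\sqrt n$.

\subsection{The variational EM algorithm}

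Our last assumption concerns the ELBO at fixed $\omega$, which is usually an explicit smooth function.
\begin{itemize}
\item[(C4)] The supremum over $\omega$ is attained. For every $\omega$ and $x$, the function $\ELBO(\cdot,\omega|x)$ is twice continuously differentiable on $B(\theta_0,r_0)$, with $\nabla^2_\theta\ELBO(\theta,\omega|x)\succeq-\Upsilon(x)$. Here $\Upsilon(x)$ is a symmetric matrix with $\E\{u^T\Upsilon(X)v\}^2\le L^2$ for all unit vectors $u,v$.
\end{itemize}

\begin{thm}\label{thm:em}
Assume (C1--4) and let $r_1$ be a sufficiently small constant. Use either unit weights, with $K_n=1$, or bootstrap weights, and suppose $K_nd/\sqrt n\to0$. There is a constant $C$ such that, with probability tending to one, every sequence \eqref{eq:em} started in $B(\theta_0,r_1)$ satisfies
\[
\|\theta^{(t)}-\hat\theta_w\|\le CK_nD/n=o(n^{-1/2})\qquad\text{for all }t\ge C\log n .
\]
In particular, the conclusions of Theorem~\ref{thm:main} hold with $\hat\theta$ and $\hat\theta^*$ replaced by such iterates.
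\end{thm}

The starting point may depend on the data, and every fixed point in the ball is covered. This justifies the recommendation of \citet{cwe} to start each bootstrap run at the original estimate. Geometric convergence of EM to within the statistical error, here $\sqrt{d/n}$, is familiar from \citet{balakrishnan}. The radius in Theorem~\ref{thm:em} is small enough to be negligible for inference.

\section{An Example}\label{sec:ex}

Let $X=(U,Y)$, where $U$ is a $d\times k$ matrix of covariates and $k$ is fixed. Suppose that $\theta$ enters through $k$ linear predictors, so that $\ELBO(\theta,\omega|X)=e(U^T\theta,\omega,X)$. Put $\phi(t,x)=\max_\omega e(t,\omega,x)$, and assume that the maximum is attained, measurable and integrable.

\begin{prop}\label{prop:ex}
Suppose that, for a constant $L_0$:
\begin{itemize}
\item[(i)] $e$ is twice continuously differentiable in $t$, with $\|\nabla_te\|\le L_0$ and $\nabla^2_te\succeq-L_0I$;
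\item[(ii)] almost surely, $t\mapsto\E\{\phi(t,X)|U\}$ has an $L_0$-Lipschitz gradient;
\item[(iii)] $\E\exp(\|U^Tv\|/L_0)\le2$ for all unit vectors $v$.
\end{itemize}
Then \eqref{eq:line} and (C2--4) hold with $S=0$ and with $L$ depending only on $L_0$ and $k$.
\end{prop}

Nothing is assumed about the dimension of $\omega$ or the number of modes of the inner problem.

For a concrete case, let $Y=U^T\theta_0+Z+\varepsilon$. Here $U\sim N(0,I_d)$, the latent class $Z$ is uniform on $\{-\mu,\mu\}$, the noise $\varepsilon$ has the logistic density $f$, and the three are independent. Let the variational family consist of the two point masses, which gives hard assignment. Up to a term free of $\theta$,
\[
\cE(\theta|X)=\phi_0(Y-U^T\theta),\qquad \phi_0(y)=\log f(|y|-\mu).
\]
The derivative of $\phi_0$ jumps upward at zero by $2\tanh(\mu/2)$, so the criterion is neither differentiable nor concave.

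Conditions (i) and (iii) are immediate. The function $\gamma(t)=\E\phi_0(Z+\varepsilon-t)$ is even. Its second and third derivatives are bounded, because $\phi_0$ is Lipschitz and $f',f''$ are integrable. This gives (ii) and the smoothness in (C1). Finally, $\Sigma=\E\{\phi_0'(Z+\varepsilon)^2\}I$ and $H=-\gamma''(0)I$, where
\[
\gamma''(0)=-2\E f(|Z+\varepsilon|-\mu)+2\tanh(\mu/2)f(\mu)\to-\tfrac13\qquad\text{as }\mu\to\infty .
\]
So (C1--4) hold for every sufficiently large fixed $\mu$.

\section{Discussion}\label{sec:disc}

\paragraph{Choice of bootstrap}
Efron's bootstrap and the double-or-nothing bootstrap agree to first order for smooth criteria. Under (C1--3), only the second is guaranteed throughout the range $d^2/n\to0$. Neither needs an estimate of $H$. This is useful because $H$ includes a contribution from the kinks that an average of pointwise Hessians misses, as the formula for $\gamma''(0)$ shows.

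\paragraph{Scope of the lower bounds}
Theorem~\ref{thm:sharp} is a statement about the class (C1--3), and particular models may allow larger $d$. Its examples do not satisfy (C4) with a fixed constant. We do not know whether the logarithmic loss for Efron's bootstrap persists under (C4).

\paragraph{Two-sample tests}
The representation \eqref{eq:bahadur} holds jointly for finitely many contrasts and for two independent samples. It therefore supports comparisons of a few parameters of a large model. We have not treated tests of all $d$ coordinates at once, or convergence of the bootstrap variance.

\appendix

\section{Proofs}

We take $\theta_0=0$ and $n$ large. Constants $c,C>0$ depend only on the constants in the assumptions and may change from line to line. Put $\|h\|_H^2=h^THh$ and $A(x)=\nabla^2S(0,x)$. The classical results (R1--3) are stated in Appendix~\ref{sec:quoted}.

By (C2), $r_0u^TA(x)v$ differs from $u^T\{\nabla S(r_0v,x)-\nabla S(0,x)\}$ by at most $Lr_0^2$. Thus
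\begin{equation}\label{eq:A}
\|\nabla^2S(\theta,x)-A(x)\|\le L\|\theta\|,\qquad \E|u^TA(X)v|^3\le C .
\end{equation}
Apply (C3) with $v=u$ and $\theta''\in\{\theta,\theta'\}$, and use $e^{|y-y'|/2}\le(e^{|y|}+e^{|y'|})/2$. This gives
\begin{equation}\label{eq:mom}
\E\big|u^T\{\rho(\theta,X)-\rho(\theta',X)\}\big|^k\le k!\,(2L)^k\|\theta-\theta'\|,\qquad k=1,2,\dots
\end{equation}
Hence $\E\psi(\theta,X)$ is $C$-Lipschitz, and it equals $\nabla\Psi(\theta)$ by \eqref{eq:line}. In particular $\|H\|\le C$ and $c\le\sigma(a_n)\le C$. Also $\E[u^T\{\psi(\theta,X)-\psi(0,X)\}]^2\le C\|\theta\|$. We take $r_1\le r_0/10$ so small that $\mathsf{Cov}\,\psi(\theta,X)\succeq(c_0/2)I$ on $B(0,10r_1)$.

In Sections~\ref{sec:A1}--\ref{sec:A3} the weights are deterministic and satisfy
\begin{equation}\label{eq:W}
0\le w_i\le K,\qquad 1\le K\le\log n,\qquad \sum_iw_i^2\le3n,\qquad N:=\sum_iw_i\ge n/2 .
\end{equation}
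Note that $N\le\sqrt3\,n$. In those sections we also assume $Kd=o(\sqrt n)$, which implies $KD=o(\sqrt n)$. For $J\subset\{1,\dots,n\}$ define
\begin{gather*}
G_J(\theta)=\sum_{i\in J}w_i\psi(\theta,X_i),\qquad
R_i(\theta,h)=R(\theta+h,X_i)-R(\theta,X_i)-h^T\rho(\theta,X_i),\\
\Xi_J(\theta,s)=\sup_{\|h\|\le s}\Big|\sum_{i\in J}w_i\{R_i(\theta,h)-\E R_i(\theta,h)\}\Big| .
\end{gather*}
We omit $J$ when it is the whole sample.

\subsection{Three probability bounds}\label{sec:A1}

\begin{lem}\label{lem:chain}
If $B(\theta,s)\subset B(0,r_0)$ and $t\ge d$, then $P\{\Xi_J(\theta,s)>Cs(\sqrt{nst}+Kt)\}\le e^{-t}$.
\end{lem}

\begin{proof}
Let $h\ne h'$ lie in $B(0,s)$. By \eqref{eq:line}, the ratio $\{R_i(\theta,h)-R_i(\theta,h')\}/\|h-h'\|$ is an average of variables $u^T\{\rho(\theta',X_i)-\rho(\theta,X_i)\}$ with $\|\theta'-\theta\|\le s$. By \eqref{eq:mom}, its $k$-th absolute moment is at most $k!(2L)^ks$. Bernstein's inequality now bounds the increment of the centered weighted sum by $C\|h-h'\|(\sqrt{nst}+Kt)$, with probability at least $1-2e^{-t}$.

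Take $2^{-j}s$-nets of $B(0,s)$ with at most $(3\cdot2^j)^d$ points, starting from $\{0\}$ at $j=0$. Link each point at level $j\ge1$ to a nearest point at level $j-1$, and apply the increment bound to this link with $5jt$ in place of $t$. The total failure probability is at most $\sum_{j\ge1}2e^{2jd-5jt}\le e^{-t}$. Summing along chains and using continuity in $h$ proves the claim.
\end{proof}

Let $\mathcal G=\{x:\|\psi(0,x)\|\le\sqrt d\,n^{2/5},\ \|A(x)\|\le d\,n^{2/5}\}$, and let $\mathsf T$ be the event that every $X_i$ lies in $\mathcal G$. Since $\E\|\psi(0,X)\|^3\le Cd^{3/2}$ and $\E\|A(X)\|^3\le Cd^3$, we have $P_0(\mathcal G^c)\le Cn^{-6/5}$ and $P(\mathsf T)\to1$.

\begin{lem}\label{lem:smooth}
For a suitable $C$, the event
\[
\mathsf S=\Big\{\|G(0)\|\le C\sqrt{nD},\quad\Big\|\sum_iw_i\{A(X_i)-\E A(X)\}\Big\|\le CD\sqrt n\Big\}
\]
satisfies $P(\mathsf T\setminus\mathsf S)\le n^{-10}$.
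\end{lem}

\begin{proof}
Apply (R1) with $t=11\log n$ to the centered versions of $w_i\psi(0,X_i)1_{\mathcal G}(X_i)$ and $w_iA(X_i)1_{\mathcal G}(X_i)$. The expected norms of the two sums are at most $C\sqrt{nd}$ and $Cd\sqrt n$, the second by comparison with the Frobenius norm. Both weak variances are at most $Cn$. The last terms in (R1) are at most $C\sqrt d\,n^{2/5}\log^2n$ and $Cdn^{2/5}\log^2n$. By H\"older's inequality, truncation moves the mean of each sum by at most $CnP_0(\mathcal G^c)^{2/3}\le Cn^{1/5}$.
\end{proof}

The next lemma is the concentration inequality of \citet{esseen}, with the dependence on $d$ made explicit.

\begin{lem}\label{lem:ball}
Suppose $\sum_{i\in J}w_i\ge n/5$ and $\|\theta\|\le10r_1$. If $T/(Kd)$ exceeds a sufficiently large constant, then
\[
\sup_yP\{\|G_J(\theta)-y\|\le T\}\le\big(CT/\sqrt{nd}\big)^d .
\]
\end{lem}

\begin{proof}
Let $\chi$ be the characteristic function of $\psi(\theta,X)$. By symmetrization, $|\chi(\xi)|^2\le1-c_0\|\xi\|^2/2+C\|\xi\|^3$. Put $\lambda=d/(4T)$. On $B(0,2\lambda)$ every $\|w_i\xi\|$ is small, and $\sum_Jw_i^2\ge n/25$. So $\prod_{i\in J}|\chi(w_i\xi)|\le e^{-cn\|\xi\|^2}$ there.

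Let $\xi_1,\xi_2$ be independent and uniform on $B(0,\lambda)$, and put $k(x)=\E\exp\{\mathrm i(\xi_1+\xi_2)^Tx\}\ge0$. By (R2) and the inequality $1-y\ge e^{-2y}$ on $[0,1/4]$, we have $k(x)\ge e^{-d/8}$ for $\|x\|\le T$. The density of $\xi_1+\xi_2$ is supported in $B(0,2\lambda)$ and is at most $1/\mathrm{vol}\,B(0,\lambda)\le\{\sqrt d/(2\lambda)\}^d$. Therefore the probability in question is at most
\[
e^{d/8}\,\E k(G_J(\theta)-y)\le e^{d/8}\Big(\frac{\sqrt d}{2\lambda}\Big)^d\int e^{-cn\|\xi\|^2}d\xi\le\Big(\frac{CT}{\sqrt{nd}}\Big)^d .\qedhere
\]
\end{proof}

\subsection{The shape of the criterion near its maximizer}\label{sec:A2}

Fix $\eta=c_0^2/(500L)$.

\begin{lem}\label{lem:shape}
For every sufficiently small $r_1$ there are constants $C_1,M_0$ with the following property. Put $\tau=C_1\sqrt{D/n}$ and $s_0=M_0KD/n$. Let $\sQ$ be the event that $\|\hat\theta_w\|\le\tau$ and that, for all $\theta\in B(0,r_1)$,
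\begin{equation}\label{eq:quad}
\Big|F(\hat\theta_w)-F(\theta)-\frac N2\|\theta-\hat\theta_w\|_H^2\Big|\le\eta n\big(\|\theta-\hat\theta_w\|^2+s_0^2\big).
\end{equation}
Then $P(\mathsf T\setminus\sQ)\le3n^{-10}$.
\end{lem}

A union bound over all possible locations of $\hat\theta_w$ would lose a logarithmic factor. We avoid this by counting only the locations where the score is small.

\begin{proof}
We choose a small $\delta>0$, then $r_1$, and then $M_0$. In this proof, dependence on $\delta$ is shown by a subscript. A \emph{scale} is a number $s=2^js_0\le8r_1$ with $j=0,1,\dots$

Split $F$ into its mean, its centered smooth part and its centered rough part. On $\mathsf S$, by (C1) and \eqref{eq:A}, the Hessian of the sum of the first two is within $C(r_1+D/\sqrt n)n$ of $-NH$ on $B(0,10r_1)$. So for small $r_1$, all $\|\theta\|\le r_1$, all scales $s$ and all $\|h\|\le s$,
\begin{equation}\label{eq:exp}
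\Big|F(\theta+h)-F(\theta)-h^TG(\theta)+\frac N2\|h\|_H^2\Big|\le\delta^2n\|h\|^2+\Xi(\theta,s).
\end{equation}
Call $\theta$ \emph{$s$-good} if $\Xi(\theta,s)\le\delta^2ns^2$. Lemma~\ref{lem:chain} with $t=c_\delta ns/K$ gives, for fixed $\theta$ and $J$ and large $M_0$,
\begin{equation}\label{eq:tail}
P\{\Xi_J(\theta,s)>\delta^2ns^2/2\}\le e^{-c_\delta ns/K},\qquad\sum_{\text{scales }s}e^{-c_\delta ns/K}\le n^{-10}.
\end{equation}

\textbf{Part 1: rate of convergence.}
Work on $\mathsf S$ and on the event that $0$ is good at every scale. If $\|\hat\theta_w\|\ge s_0$, use \eqref{eq:exp} at a scale between $\|\hat\theta_w\|$ and $2\|\hat\theta_w\|$:
\[
0\le F(\hat\theta_w)-F(0)\le C\sqrt{nD}\,\|\hat\theta_w\|-(c_0/4-5\delta^2)n\|\hat\theta_w\|^2 .
\]
Since $s_0=o(n^{-1/2})$, it follows in either case that $\|\hat\theta_w\|\le\tau$ for a suitable $C_1$.

\textbf{Part 2: a good point near the maximizer has a small score.}
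For each scale let $\mathcal N_s$ be a maximal subset of $B(0,\tau)$ that contains $0$ and has mutual distances greater than $\delta s$. Choose $\theta_s\in\mathcal N_s$ with $\|\theta_s-\hat\theta_w\|\le\delta s$. Suppose that $\theta_s$ is $s$-good. Let $h$ have length $2\delta s$ and point along $G(\theta_s)$. Then $\theta_s+h\in B(0,r_1)$, so $F(\theta_s+h)\le F(\hat\theta_w)$. Expanding both sides around $\theta_s$ by \eqref{eq:exp} gives
\[
2\delta s\|G(\theta_s)\|\le\delta s\|G(\theta_s)\|+C\delta^2ns^2 .
\]
Hence
\begin{equation}\label{eq:grad}
\|G(\theta_s)\|\le C\delta ns\le ns/2 .
\end{equation}

\textbf{Part 3: descent through the scales.}
For a scale $s$ other than the largest, let $\mathsf B_s$ be the event that there are $\theta'\in\mathcal N_{2s}$ and $\theta\in\mathcal N_s$ such that
\[
\|\theta-\theta'\|\le3\delta s,\qquad\|G(\theta')\|\le ns,\qquad\theta\text{ is not $s$-good}.
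\]
By comparing volumes, at most $7^d\{1+\tau/(\delta s)\}^d$ pairs satisfy the first condition.

Partition the sample into $J_1$ and $J_2$, each of total weight at least $n/5$. If $\theta$ is not $s$-good, then $\Xi_{J_l}(\theta,s)>\delta^2ns^2/2$ for $l=1$ or $l=2$. Condition on the observations in $J_l$, and apply Lemma~\ref{lem:ball} to the other half with $T=ns\ge M_0Kd$. Together with \eqref{eq:tail}, this gives
\begin{align*}
P(\mathsf B_s)&\le7^d\Big(1+\frac\tau{\delta s}\Big)^d\cdot2e^{-c_\delta ns/K}\min\big\{1,Cs\sqrt{n/d}\big\}^d\\
&\le\big(C_\delta\sqrt{D/d}\big)^de^{-c_\delta ns/K}\le\exp(C_\delta D-c_\delta ns/K).
\end{align*}
Since $ns/K=2^jM_0D$, these bounds sum to at most $n^{-10}$ for large $M_0$.

Suppose that no $\mathsf B_s$ occurs. At the largest scale $\mathcal N_s=\{0\}$, so $\theta_s$ is $s$-good. If $\theta_{2s}$ is $2s$-good, then $\|G(\theta_{2s})\|\le ns$ by \eqref{eq:grad}. As $\|\theta_s-\theta_{2s}\|\le3\delta s$, the point $\theta_s$ is then $s$-good. By induction, $\theta_s$ is $s$-good and \eqref{eq:grad} holds at every scale.

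\textbf{Part 4: conclusion.}
Given $\theta\in B(0,r_1)$, take the smallest scale $s\ge2\|\theta-\hat\theta_w\|$. Then $s^2\le16\|\theta-\hat\theta_w\|^2+s_0^2$. Expand $F(\theta)$ and $F(\hat\theta_w)$ around $\theta_s$. By \eqref{eq:exp}, \eqref{eq:grad} and $\|\theta_s-\hat\theta_w\|\le\delta s$, the left side of \eqref{eq:quad} is at most $C\delta ns^2$. This proves \eqref{eq:quad} for small $\delta$. Within $\mathsf T$ we have discarded three events, each of probability at most $n^{-10}$.
\end{proof}

We will mostly use \eqref{eq:quad} in the form
\begin{equation}\label{eq:two}
\frac{c_0}8n\|\theta-\hat\theta_w\|^2-ns_0^2\le F(\hat\theta_w)-F(\theta)\le Cn\big(\|\theta-\hat\theta_w\|^2+s_0^2\big).
\end{equation}

\subsection{The linear representation}\label{sec:A3}

\begin{prop}\label{prop:lin}
Assume (C1--3), \eqref{eq:W}, $N\ge2n/3$ and $Kd=o(\sqrt n)$. For any unit vectors $a_n$,
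\[
a_n^T\hat\theta_w=N^{-1}a_n^TH^{-1}G(0)+O_P\big(KD/n+D^{1/4}n^{-3/4}\big).
\]
\end{prop}

Let $\tilde\E$ denote expectation conditional on $\mathsf T$. Under this conditioning the observations are IID with law $P_0(\cdot|\mathcal G)$. For a nonnegative function of one observation, $\tilde\E$ is at most twice $\E$. Since $P(\mathsf T)\to1$, an $O_P$ bound holds under the conditional law if and only if it holds under $P$.

For $|I|\le2$, a superscript $I$ means that the weights with indices in $I$ are set to zero. The new weights still satisfy \eqref{eq:W}. So the event $\sQ^I$, which depends only on $(X_k)_{k\notin I}$, fails with conditional probability at most $Cn^{-10}$.

\paragraph{The Gibbs densities.}
For a large constant $M\ge M_0$, put
\[
r=Ms_0,\qquad\beta=\frac1{2LKr},\qquad\kappa=\beta n .
\]
Then $\kappa s_0^2\le D$, $\kappa r^2=MM_0D/(2L)\ge d$, and $1/n\le r\le\tau$. On $\sQ^I$, let $p^I$ be the probability density on $B(0,2\tau)$ proportional to $\exp(\beta F^I)$. Off $\sQ^I$, put $p^I=0$. Write $p=p^\varnothing$. Integrals over $\theta$ are taken over $B(0,2\tau)$.

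Use \eqref{eq:two}, and bound the normalizing constant from below by integrating over the cube of side $2\kappa^{-1/2}$ centered at $\hat\theta_w^I$. This gives
\begin{equation}\label{eq:dens}
p^I(\theta)\le\Lambda\exp\big(-c_1\kappa\|\theta-\hat\theta_w^I\|^2\big),\qquad\Lambda=e^{CD}\kappa^{d/2},\quad c_1=c_0/8,
\end{equation}
with $C$ independent of $M$. Because $\kappa r\|h\|\ge\sqrt\kappa\,\|h\|_1$, we can fix $M$ so large that
\begin{equation}\label{eq:far}
\int_{\|h\|>r}\Lambda e^{-c_1\kappa r\|h\|}dh\le\Lambda e^{-c_1\kappa r^2/2}\Big(\frac4{c_1\sqrt\kappa}\Big)^d\le n^{-10}.
\end{equation}
In particular, $p^I$ puts mass at most $n^{-10}$ outside $B(\hat\theta_w^I,r)$.

\paragraph{The rough part of the score.}
Put $b=H^{-1}a_n/\|H^{-1}a_n\|$ and
\[
g(\theta,x)=\frac{R(\theta+rb,x)-R(\theta,x)}r-b^T\rho(0,x),\qquad
g_i(\theta)=g(\theta,X_i)-\tilde\E g(\theta,X_i).
\]
Almost surely, $g(\theta,X)=\int_0^1b^T\{\rho(\theta+trb,X)-\rho(0,X)\}dt$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, for $\|\theta\|\le2\tau$,
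\begin{equation}\label{eq:g}
\tilde\E g_i(\theta)^2+\tilde\E g_i(\theta)^4\le C\tau,\qquad
|\tilde\E g(\theta,X_i)-\E g(\theta,X)|\le C\sqrt{\tau P_0(\mathcal G^c)}\le C\sqrt{\tau/n}.
\end{equation}

\begin{lem}\label{lem:add}
Let $i\in I$, $|I|\le2$ and $I'=I\setminus\{i\}$. Fix $(X_k)_{k\notin I}$ such that $\sQ^I$ holds, and let $\tilde\E_i$ integrate over $X_i$ only. Put $\theta^\circ=\hat\theta_w^I$ and
\[
\ell(\theta)=r+\|\theta-\theta^\circ\|,\qquad\Gamma_i(\theta)=|g_i(\theta)-g_i(\theta^\circ)|,\qquad f_i=p^I+p^{I'} .
\]
There is a function $q_i\ge0$, depending only on the fixed observations, such that $\int\ell q_i\le Cr$ and
\[
\tilde\E_i\{\Gamma_i(\theta)f_i(\theta')\}\le C\ell(\theta)q_i(\theta')\qquad\text{for all }\theta,\theta'\in B(0,2\tau).
\]
\end{lem}

\begin{proof}
\textbf{Part 1: the density ratio.}
Let $\nu$ be the distribution $p^I$ conditioned on $B(\theta^\circ,r)$, a set of $p^I$-mass at least $1/2$. Define
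\[
\zeta(\theta')=\frac1{\ell(\theta')}\int\big|\cE(\theta'|X_i)-\cE(y|X_i)\big|\,\nu(dy).
\]
On the support of $\nu$ we have $\|\theta'-y\|\le\ell(\theta')$. So $\zeta(\theta')$ is almost surely bounded by an average of variables $|v^T\psi(\theta'',X_i)|$, and the averaging measure on $(v,\theta'')$ does not depend on $X_i$. Jensen's inequality and (C3) give
\begin{equation}\label{eq:joint}
\tilde\E_i\Big[|g(\theta,X_i)-g(\theta^\circ,X_i)|\,e^{\zeta(\theta')/L}\Big]\le2L\ell(\theta).
\end{equation}

On $\sQ^{I'}$, the density $p^{I'}$ is proportional to $p^I\exp\{\beta w_i\cE(\cdot|X_i)\}$. By Jensen's inequality, the normalizing constant is at least $\frac12\exp\{\beta w_i\int\cE(y|X_i)\nu(dy)\}$. Therefore
\begin{equation}\label{eq:ratio}
p^{I'}(\theta')\le2p^I(\theta')\exp\Big\{\frac{\ell(\theta')\zeta(\theta')}{2Lr}\Big\}.
\end{equation}

Write $h=\theta'-\theta^\circ$, and define
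\[
q(\theta')=\begin{cases}2p^I(\theta'),&\|h\|\le r,\\ 2\Lambda e^{-c_1\kappa r\|h\|},&\|h\|>r.\end{cases}
\]
We claim that $p^{I'}(\theta')\le q(\theta')e^{\zeta(\theta')/L}$. For $\|h\|\le r$ this follows directly from \eqref{eq:ratio}. For $\|h\|>r$, take the geometric mean of \eqref{eq:ratio}, with weight $r/\|h\|$, and the bound $p^{I'}\le\Lambda$, with the remaining weight. The claim then follows from \eqref{eq:dens} for $p^I$ and from $\ell(\theta')\le2\|h\|$.

Since also $p^I\le q$, we have $f_i\le2qe^{\zeta/L}$. By \eqref{eq:far}, $\int\ell q\le Cr$. By \eqref{eq:joint}, $\Gamma_i(\theta)\le|g(\theta,X_i)-g(\theta^\circ,X_i)|+2L\ell(\theta)$. A second use of \eqref{eq:joint} gives the asserted inequality with $q_i=q+\tilde\E_if_i$.

\textbf{Part 2: the displacement of the maximizer.}
It remains to prove $\tilde\E_i\int\ell f_i\le Cr$. Put $\Delta=\hat\theta_w^{I'}-\theta^\circ$. By \eqref{eq:far}, $\int\ell f_i\le Cr+\|\Delta\|$. Apply \eqref{eq:two} to $F^I$ and use the optimality of $\hat\theta_w^{I'}$. For the smallest scale $s\ge\|\Delta\|$, we get
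\begin{align*}
\frac{c_0}8n\|\Delta\|^2-ns_0^2&\le w_i\{\cE(\theta^\circ+\Delta|X_i)-\cE(\theta^\circ|X_i)\}\\
&\le K\|\psi(\theta^\circ,X_i)\|\,\|\Delta\|+K\{\|A(X_i)\|+C\}\|\Delta\|^2+\Xi_{\{i\}}(\theta^\circ,s).
\end{align*}
Since $X_i\in\mathcal G$, we have $K\{\|A(X_i)\|+C\}=o(n)$. By \eqref{eq:tail}, the last term is at most $\delta^2n(4\|\Delta\|^2+s_0^2)$, except with probability $2n^{-10}$. Outside that event, $\|\Delta\|\le C\{s_0+K\|\psi(\theta^\circ,X_i)\|/n\}$. As $\|\Delta\|\le2r_1$ always,
\[
\tilde\E_i\|\Delta\|\le C(s_0+K\sqrt d/n+n^{-10})\le Cr .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
\textbf{Part 1: deleting one observation.}
Put $Y_i=\int g_i\,p^{\{i\}}$, and use Lemma~\ref{lem:add} with $I=\{i\}$. On $\sQ\cap\sQ^{\{i\}}$ both densities integrate to one, so
\[
\Big|\int g_i\,p-Y_i\Big|=\Big|\int\{g_i-g_i(\theta^\circ)\}(p-p^{\{i\}})\Big|\le\int\Gamma_if_i .
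\]
By the lemma with $\theta'=\theta$, the expectation of the right side on this event is at most $Cr$. The events $\sQ,\sQ^{\{1\}},\dots,\sQ^{\{n\}}$ all hold with probability tending to one. Hence
\[
\sum_iw_i\int g_i\,p=\sum_iw_iY_i+O_P(nr).
\]

\textbf{Part 2: deleting two observations.}
For $i\ne j$ put $Y_{ij}=\int g_i\,p^{\{i,j\}}$. Both $Y_i$ and $Y_{ij}$ have mean zero given the observations other than $X_i$, and $Y_{ij}$ does not depend on $X_j$. It follows that
\[
\tilde\E\,Y_iY_j=\tilde\E\,(Y_i-Y_{ij})(Y_j-Y_{ji}).
\]
By \eqref{eq:g} and Jensen's inequality, the second and fourth moments of all these variables are at most $C\tau$. So the complement of $\sQ^{\{i\}}\cap\sQ^{\{j\}}\cap\sQ^{\{i,j\}}$ contributes at most $Cn^{-5}$ to the last expectation.

On that intersection, use Lemma~\ref{lem:add} with $I=\{i,j\}$. As in Part 1, $|Y_i-Y_{ij}|\le\int\Gamma_if_j$ and $|Y_j-Y_{ji}|\le\int\Gamma_jf_i$. Given $(X_k)_{k\notin I}$, the pair $(\Gamma_i,f_i)$ depends only on $X_i$, and the pair $(\Gamma_j,f_j)$ only on $X_j$. On $\sQ^I$, the conditional mean of the product of the two bounds is therefore
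\[
\iint\tilde\E_i\{\Gamma_i(\theta)f_i(\theta')\}\,\tilde\E_j\{\Gamma_j(\theta')f_j(\theta)\}\,d\theta\,d\theta'
\le C\int\ell q_i\int\ell q_j\le Cr^2 .
\]
Thus $\tilde\E(\sum_iw_iY_i)^2\le C(n\tau+n^2r^2)$. Combining this with Part 1 and \eqref{eq:g},
\begin{equation}\label{eq:rough}
\int\sum_iw_i\{g(\theta,X_i)-\E g(\theta,X)\}\,p(\theta)\,d\theta=O_P\big(nr+\sqrt{n\tau}\big).
\end{equation}

\textbf{Part 3: an averaged score equation.}
By (C1) and \eqref{eq:A}, uniformly in $\|\theta\|\le2\tau$ and in $x$,
\begin{align*}
r^{-1}\{\Psi(\theta+rb)-\Psi(\theta)\}&=-b^TH\theta+O(r+\tau^2),\\
r^{-1}\{S(\theta+rb,x)-S(\theta,x)\}&=b^T\nabla S(0,x)+b^TA(x)(\theta+rb/2)+O(\tau^2).
\end{align*}
A second moment calculation gives $\|\sum_iw_i\{A(X_i)-\E A(X)\}b\|=O_P(\sqrt{nd})$. Moreover $\tau\sqrt{nd}+n\tau^2\le Cnr$ and $\E G(0)=0$. Splitting $F$ into its mean and its two centered parts, we obtain, uniformly in $\theta$,
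\[
\frac{F(\theta+rb)-F(\theta)}r=b^TG(0)-Nb^TH\theta+\sum_iw_i\{g(\theta,X_i)-\E g(\theta,X)\}+O_P(nr).
\]
Integrate this against $p$ on the event $\sQ$. By \eqref{eq:two} and \eqref{eq:far}, the left side becomes $O(nr)$, and $\|\int\theta p(\theta)d\theta-\hat\theta_w\|\le Cr$. With \eqref{eq:rough}, this gives
\[
Nb^TH\hat\theta_w=b^TG(0)+O_P\big(nr+\sqrt{n\tau}\big).
\]
Multiplying by $\|H^{-1}a_n\|/N$ completes the proof.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1: normal approximation.}
Proposition~\ref{prop:lin} with unit weights is \eqref{eq:bahadur}, and its remainder is $o_P(n^{-1/2})$. The variables $\varphi_i=a_n^TH^{-1}\psi(0,X_i)$ are centered, with variance $\sigma^2(a_n)\ge c$ and bounded third moment. The Berry--Esseen theorem gives \eqref{eq:clt}.

\textbf{Part 2: bootstrap.}
For both schemes, $N/n\to1$ and $n^{-1}\sum_iW_i^2\to2$ in probability. By (R3), the weights therefore satisfy \eqref{eq:W}, with $K=K_n$ and $N\ge2n/3$, with probability tending to one. Proposition~\ref{prop:lin} holds for every sequence of such weights, and hence uniformly over them. If $K_nd=o(\sqrt n)$, conditioning on $W$ gives
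\begin{equation}\label{eq:bootlin}
\sqrt n\,a_n^T(\hat\theta^*-\hat\theta)=n^{-1/2}\sum_i(W_i-1)\varphi_i+o_P(1).
\end{equation}

Now suppose instead that $R$ and $\rho$ vanish. Lemma~\ref{lem:smooth} and the expansion \eqref{eq:exp}, with $\Xi=0$ and any $\|h\|\le r_1$, need only \eqref{eq:W} and $D=o(\sqrt n)$. They give $\|\hat\theta_w\|\le C\sqrt{D/n}$, and so $G(\hat\theta_w)=0$, with probability tending to one. Here $\E A(X)=-H$. By \eqref{eq:A} and the second moment calculation above, $0=b^TG(0)-Nb^TH\hat\theta_w+O_P(D)$. So \eqref{eq:bootlin} holds in this case too.

We have $n^{-1}\sum\varphi_i=o_P(1)$, $n^{-1}\sum\varphi_i^2=\sigma^2(a_n)+o_P(1)$ and $n^{-1}\sum|\varphi_i|^3=O_P(1)$. Apply the Berry--Esseen theorem conditionally on $\mathcal X$, to the resampled $\varphi_i$ for Efron's bootstrap and to the $(W_i-1)\varphi_i$ for the multiplier bootstrap. The conditional law of the leading term in \eqref{eq:bootlin} is then within Kolmogorov distance $o_P(1)$ of $N(0,\sigma^2(a_n))$. By Markov's inequality, the remainder is also negligible conditionally. This proves \eqref{eq:boot}.

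It follows that $\sqrt n\,\hat s_{\ell,\gamma}=\sigma(e_\ell)\Phi^{-1}(\gamma)+o_P(1)$. Under the condition on the standard errors, also $\hat t=\Phi^{-1}(1-\alpha/2)+o_P(1)$. The coverage statements now follow from \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Use unit weights in case (a) and Efron's weights in case (b). By hypothesis and (R3), there is a constant $\gamma\in(0,1]$ such that $d\max_iw_i\ge\gamma\sqrt n$ with probability tending to one. Put $\epsilon=\gamma/576$ and $s=\epsilon/\sqrt n$.

\textbf{Part 1: the model.}
Let $\mathcal C$ be a maximal $3s$-separated subset of $\{\theta:\theta_1=0,\ \|\theta\|\le1\}$ that contains $0$. An observation is $X=(\xi,(V_z)_{z\in\mathcal C})$, with independent components. Here $\xi\sim N(0,I_d)$, and each $V_z$ is standard Laplace with probability $s$ and zero otherwise. With $\pi(y)=(1-\|y\|^2)_+^2$, define
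\[
S(\theta,X)=-\tfrac12\|\xi-\theta\|^2,\qquad R(\theta,X)=s\sum_{z\in\mathcal C}V_z\,\pi\Big(\frac{\theta-z}s\Big).
\]
Up to a term free of $\theta$, this is an ELBO. Indeed, let the working model have $\xi\sim N(\theta,I_d)$, the true law for the $V_z$, and a binary latent variable with
\[
P(Z=0|x;\theta)=\exp\Big\{R(\theta,x)-\max_{\theta'}R(\theta',x)\Big\}.
\]
Let the variational family be the point mass at $Z=0$.

Since $\E V_z=0$ and $\rho(0,X)=\nabla R(0,X)=0$, the function $\Psi$ is quadratic and $H=\Sigma=I$. So (C1) and (C2) hold with $r_0=1$. The bumps have disjoint supports, $\|\nabla\pi\|\le2$, and $\nabla\pi$ is $8$-Lipschitz. Hence the left side of (C3) is at most
\[
\frac{8\|\theta-\theta'\|}s\,\E\Big[(|V_z|+|V_{z'}|)\exp\{(|v^T\xi|+1+4|V_{z''}|)/L\}\Big]
\]
for some centers $z,z',z''$, not necessarily distinct. For $L\ge8$ the expectation is at most an absolute constant times $s$. This verifies (C3).

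\textbf{Part 2: the maximizer falls into a bump.}
Put $\bar\xi=N^{-1}\sum_iw_i\xi_i$ and $T_z=\sum_iw_iV_{iz}$. Up to an additive constant,
\[
F(\theta)=-\frac N2\|\theta-\bar\xi\|^2+s\sum_zT_z\,\pi\Big(\frac{\theta-z}s\Big).
\]
This function is nonpositive when $|\theta_1|>s$.

Let $\bar\xi'$ be the projection of $\bar\xi$ on $\{\theta_1=0\}$. Since $d=o(n)$, we have $\|\bar\xi'\|=o_P(1)$. So, with probability tending to one, the $(d-1)$-dimensional ball of radius $9s$ around $\bar\xi'$ is covered by balls of radius $3s$ around points of $\mathcal C$. By comparing volumes, at least $3^{d-1}$ centers lie within $12s$ of $\bar\xi'$, and they belong to $B(0,r_1)$.

Given the weights and $\bar\xi$, the $T_z$ are independent. Isolate the largest weight and use the symmetry of the remaining terms. This gives
\[
P\Big(T_z\ge\frac d2\max_iw_i\,\Big|\,w,\bar\xi\Big)\ge\frac s4e^{-d/2}.
\]
In both cases $d/\log n\to\infty$, so $3^{d-1}se^{-d/2}\to\infty$. With probability tending to one, one of these centers therefore satisfies
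\[
F(z)\ge\frac{\gamma\epsilon}2-n\bar\xi_1^2-144\epsilon^2=(12\epsilon)^2-n\bar\xi_1^2 .
\]
Here $\bar\xi_1$ is the first coordinate of $\bar\xi$. If the right side is positive, every maximizer has $|\theta_1|\le s$.

Now $\sqrt n\,\bar\xi_1$ converges in law to $N(0,v)$, with $v=1$ in case (a) and $v=2$ in case (b). Hence
\[
\liminf_nP\big(\sqrt n\,|e_1^T\hat\theta_w|\le\epsilon\big)\ge P\big(|N(0,v)|<12\epsilon\big),
\]
and $\sqrt n\,e_1^T\hat\theta_w$ does not converge in law to $N(0,v)$. This proves (a). In case (b), \eqref{eq:clt} and \eqref{eq:boot} would make $\sqrt n\,\hat\theta_1$ and $\sqrt n(\hat\theta_1^*-\hat\theta_1)$ converge jointly to independent standard normal variables. Their sum $\sqrt n\,\hat\theta_1^*$ would then converge to $N(0,2)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:em}]
Condition on weights satisfying \eqref{eq:W}. Comparison with the Frobenius norm gives $\|\sum_iw_i\Upsilon(X_i)\|\le NL+O_P(d\sqrt n)$, which is at most $2Ln$ with probability tending to one. Apply Lemma~\ref{lem:shape} with $2r_1$ in place of $r_1$. Its proof applies to all maximizers on $B(0,2r_1)$ at once and places them in $B(0,\tau)$. So $\hat\theta_w$ is one of them, and \eqref{eq:quad} holds on $B(0,2r_1)$, with probability tending to one. The rest of the argument is deterministic.

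Let $F_t$ be the function maximized in the second step of \eqref{eq:em}. Then $F_t\le F$, $F_t(\theta^{(t)})=F(\theta^{(t)})$ and $\nabla^2F_t\succeq-2LnI$. In particular, the gap $\mathcal D_t=F(\hat\theta_w)-F(\theta^{(t)})$ is nonincreasing.

Put $h=\theta^{(t)}-\hat\theta_w$ and $\lambda=c_0/(8L)$. Then $\theta^{(t)}-\lambda h\in B(0,r_1)$ and $\theta^{(t)}+\lambda h\in B(0,2r_1)$. The lower bound on the Hessian gives
\[
F(\theta^{(t+1)})\ge F_t(\theta^{(t)}-\lambda h)\ge2F(\theta^{(t)})-F(\theta^{(t)}+\lambda h)-2Ln\lambda^2\|h\|^2 .
\]
If $\|h\|\ge s_0$, two applications of \eqref{eq:quad} give $F(\theta^{(t)})-F(\theta^{(t)}+\lambda h)\ge(c_0\lambda/2-7\eta)n\|h\|^2$. By the choice of $\eta$ and by \eqref{eq:two},
\[
\mathcal D_t-\mathcal D_{t+1}\ge(c_0\lambda/4-7\eta)n\|h\|^2\ge c_0\lambda n\|h\|^2/8\ge c\,\mathcal D_t .
\]
If $\|h\|<s_0$, then $\mathcal D_{t+1}\le\mathcal D_t\le Cns_0^2$. Since $\mathcal D_0\le Cn$ and $s_0\ge1/n$, we get $\mathcal D_t\le Cns_0^2$ for all $t\ge C\log n$. The lower bound in \eqref{eq:two} then yields $\|\theta^{(t)}-\hat\theta_w\|\le Cs_0$.
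\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
By (i), $\phi(\cdot,x)$ is $L_0$-Lipschitz and $\bar\phi(t)=\phi(t,X)+L_0\|t\|^2/2$ is convex. Condition on $U$ and fix $t$. Each right partial derivative of $\bar\phi$ at $t$ is at least the left one, and by (ii) they have the same mean. So they agree almost surely, and the convex function $\bar\phi$ is almost surely differentiable at $t$. Put $\rho(\theta,X)=U\nabla\phi(U^T\theta,X)$, with value zero where the gradient does not exist. Fubini's theorem gives \eqref{eq:line}.

The function $\mathcal B(y)=\bar\phi(y)-\bar\phi(t)-(y-t)^T\nabla\bar\phi(t)$ is convex and nonnegative. By (ii), $\E\{\mathcal B(y)|U\}\le L_0\|y-t\|^2$. With $\lambda=\|t'-t\|$, convexity gives
\[
\lambda|\partial_j\mathcal B(t')|\le\mathcal B(t'+\lambda e_j)+\mathcal B(t'-\lambda e_j).
\]
Hence $\E\{\|\nabla\phi(t',X)-\nabla\phi(t,X)\|\,|\,U\}\le C\|t'-t\|$. The left side of (C3) is therefore at most
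\[
C\,\E\Big[\|U^Tu\|\,\|U^T(\theta-\theta')\|\exp\big(2L_0\|U^Tv\|/L\big)\Big].
\]
For large $L$, H\"older's inequality and (iii) bound this by $L\|\theta-\theta'\|$. Condition (iii) also gives (C2), and it gives (C4) with $\Upsilon(X)=L_0UU^T$.
\end{proof}

\section{Classical results used in the proofs}\label{sec:quoted}

\begin{itemize}
\item[(R1)] \emph{Talagrand's inequality} \citep{massart}. Let $V_i$ be independent centered vectors in a finite-dimensional normed space, with $\|V_i\|\le m$. Let the weak variance $v$ be the supremum of $\sum_i\E f(V_i)^2$ over linear functionals $f$ of norm one. For an absolute constant $C$, with probability at least $1-e^{-t}$,
\[
\Big\|\sum_iV_i\Big\|\le C\Big(\E\Big\|\sum_iV_i\Big\|+\sqrt{vt}+mt\Big).
\]
\item[(R2)] \emph{Bessel functions} \citep[Chapter~XV]{watson}. Put $z=\lambda\|x\|$ and $\nu=d/2$. The characteristic function at $x$ of the uniform law on $B(0,\lambda)\subset\R^d$ is
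\[
\Gamma(\nu+1)(2/z)^\nu J_\nu(z)=\prod_{k\ge1}\big(1-z^2/j_{\nu,k}^2\big).
\]
The positive zeros $j_{\nu,k}$ of $J_\nu$ satisfy $j_{\nu,k}>\nu$ and $\sum_kj_{\nu,k}^{-2}=1/\{4(\nu+1)\}$.
\item[(R3)] \emph{Maximal occupancy} \citep{raab}. For Efron's weights, the ratio of $\max_iW_i$ to $\log n/\log\log n$ tends to one in probability.
\end{itemize}

\end{document}
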